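Claude

*Autonomous unpublished manuscript*

**ECONOMIC LOT-SIZING WITH START-UP COSTS:
THE CONVEX HULL BY GREEDY ROUNDING**

**Abstract**

Van Hoesel, Wagelmans and Wolsey showed that the $(l,S,T)$-inequalities, together with the elementary constraints of the model, describe the convex hull of the uncapacitated single-item lot-sizing problem with start-up costs (ELSS). A short, self-contained proof of their theorem is given, for arbitrary nonnegative demands. Given a linear objective, a greedy rule distributes the fractional setups and start-ups over a family of integer production plans. The $(l,S,T)$-inequalities then show that the average plan costs no more than the fractional point.

Keywords: Economic Lot-Sizing, Start-up Costs, Polyhedral Description, Rounding

AMS subject classification: 90B, 90C

## 1. Introduction

In the economic lot-sizing problem (ELS) of Wagner and Whitin [10], a fixed cost is paid in every period in which the machine is set up. In the problem with start-up costs (ELSS), a further cost is paid whenever the machine is switched on.

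The convex hull of ELS was described by Barany, Van Roy and Wolsey [1]. Wolsey [11] extended their inequalities to ELSS. Van Hoesel, Wagelmans and Wolsey [6] (journal version [7]) enlarged this class to the $(l,S,T)$-inequalities and proved that the resulting description is complete. Their proof in [6] follows a technique of Lovász [8]: for each objective function one finds an inequality that is tight at all optimal solutions. This takes eight cases, several of them subdivided, which depend on the signs and zeros of the cost coefficients and are settled by exchange arguments. Simpler polyhedra suffice under the Wagner–Whitin restriction on the costs (see Pochet and Wolsey [9]).

Here we prove the theorem of [6] with one construction for all objective functions. We view a fractional point as describing a population of machines, of which a fraction $y_i$ is set up and a fraction $z_i$ is started in period $i$. Priority goes to the machines whose best unit production cost so far is highest. The setup and start-up variables are reproduced exactly on average, so their costs never have to be examined. The production cost is bounded by one counting lemma. No properties of optimal solutions or of facets are needed, and the only outside result used is the separating hyperplane theorem.

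The general framework is not new. Bertsimas, Teo and Vohra [3] used dependent randomized rounding to prove integrality results, including one for ELS. Representing fractional coordinates by sets of the corresponding measure is the method of Zuckerberg [12], which was stated for subsets of $[0,1)$ by Gupte et al. [5]. Bärmann and Schneider [2] applied it, with a greedy placement of the sets, to an extended formulation of ELS. Writing a cheapest supply cost in terms of cost thresholds is familiar from plant location (see Cornuéjols, Nemhauser and Wolsey [4]). The contribution of this note is the cost-dependent priority rule, which handles start-ups in the original variables, and its analysis in Lemma 3.2.

Section 2 states the model and verifies the inequalities. Section 3 proves that they give the convex hull.

## 2. Formulation of ELSS; the $(l,S,T)$-inequalities

The periods are $1,\dots,n$, and period $t$ has a real demand $d_t\ge 0$. We write $d_{ij}=\sum_{t=i}^j d_t$, with empty sums equal to zero. For period $i$, the variable $x_i$ is the production, $y_i$ indicates a setup and $z_i$ a start-up. Throughout, $y_0=0$. Inventories are affine functions of $x$ and are eliminated as in [6]. The set $F$ of feasible plans is then given by

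$$\sum_{i=1}^n x_i=d_{1n},\qquad \sum_{i=1}^t x_i\ge d_{1t}\quad(t=1,\dots,n), \tag{2.1}$$

$$0\le x_i\le d_{in}y_i\quad(i=1,\dots,n), \tag{2.2}$$

$$y_i\le y_{i-1}+z_i\quad(i=1,\dots,n), \tag{2.3}$$

with $y$ and $z$ binary. Summing (2.3) over consecutive periods gives, also for fractional $y$ and $z$,

$$y_i\le y_k+z_{k+1}+\dots+z_i\qquad(0\le k<i\le n). \tag{2.4}$$

Let $1\le l\le n$ and $L=\{1,\dots,l\}$. Let $T\subseteq S\subseteq L$, where $T$ contains the first element of $S$ if $S\neq\emptyset$. Write $p(i)$ for the last element of $S$ before $i$, or $0$ if there is none. The $(l,S,T)$-inequality of [6] is

$$\sum_{i\in L\setminus S}x_i+\sum_{i\in T}d_{il}\,y_i+\sum_{i\in S\setminus T}d_{il}\,(z_{p(i)+1}+\dots+z_i)\ \ge\ d_{1l}. \tag{2.5}$$

**Lemma 2.1.** *Every plan in $F$ satisfies (2.5).*

**Proof.** All terms on the left are nonnegative. If $y_i=0$ for all $i\in S$, nothing is produced in $S$, and the first sum is at least $d_{1l}$ by (2.1).

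Otherwise let $j$ be the first period of $S$ with $y_j=1$. Nothing is produced in $S$ before $j$, so the first sum is at least $d_{1,j-1}$. The term indexed by $j$ supplies the remaining $d_{jl}$. This is clear if $j\in T$. If $j\notin T$, it follows from (2.4), because $y_{p(j)}=0$. □

## 3. The convex hull of ELSS

Let $P$ be the set of real vectors $(x,y,z)$ that satisfy (2.3), all the inequalities (2.5), and

$$\sum_{i=1}^n x_i=d_{1n}, \tag{3.1}$$

$$x_i\ge0,\qquad 0\le y_i\le 1,\qquad 0\le z_i\le 1\qquad(i=1,\dots,n). \tag{3.2}$$

**Theorem 3.1** (van Hoesel, Wagelmans and Wolsey [6]). *For all nonnegative demands, $P=\operatorname{conv}F$.*

Lemma 2.1 gives $\operatorname{conv}F\subseteq P$. For the converse, fix $(x,y,z)\in P$ and an objective function with arbitrary real coefficient vectors $\alpha,\beta,\gamma$. Since $F$ is compact, so is $\operatorname{conv}F$. By the separating hyperplane theorem it therefore suffices to find a plan in $F$ that costs at most $\alpha x+\beta y+\gamma z$. Equation (3.1) holds on both $P$ and $F$, so we may add a constant to all $\alpha_i$ and assume $\alpha\ge0$.

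**Selection by priority.** Call the points of $\Omega=[0,1)$ *machines*. Every subset $A$ of $\Omega$ used below is a finite union of intervals $[a,b)$, and $|A|$ is its length. Every function on $\Omega$ is a step function on such intervals, possibly with infinite values.

Let $0\le m\le|A|$. To *select an amount $m$ from $A$ with priority $\rho$*, divide $A$ into intervals on which the function $\rho$ is constant. Take these in order of decreasing $\rho$ until length $m$ is reached, cutting the last one if necessary. If $B$ is the selected set and $V=\{\omega:\rho(\omega)>\lambda\}$ for some $\lambda$, then $B\subseteq V$ or $A\cap V\subseteq B$. Hence

$$|B\cap V|=\min\{m,\ |A\cap V|\}. \tag{3.3}$$

**The construction.** Starting from $Y_0=\emptyset$, we choose for $i=1,\dots,n$ the set $Z_i$ of machines started in period $i$ and the set $Y_i$ of machines set up in period $i$. The *price* of machine $\omega$ after period $i$ is the best unit cost it has had access to:

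$$\pi_i(\omega)=\min\{\alpha_j:\ 1\le j\le i,\ \omega\in Y_j\},\qquad \min\emptyset=+\infty .$$

*Choice of $Z_i$:* select an amount $z_i$ from $\Omega$, with priority $\pi_{i-1}$ outside $Y_{i-1}$ and priority $-\infty$ on $Y_{i-1}$.

*Choice of $Y_i$:* select an amount $y_i$ from $Y_{i-1}\cup Z_i$, with priority $\pi_{i-1}$.

The first selection takes machines outside $Y_{i-1}$ first, so $|Y_{i-1}\cup Z_i|=\min\{1,y_{i-1}+z_i\}\ge y_i$. Thus the second selection is possible.

Let $\lambda$ be real and $U=\{\omega:\pi_{i-1}(\omega)>\lambda\}$. By (3.3), $Z_i$ contains an amount $\min\{z_i,|U\setminus Y_{i-1}|\}$ of $U\setminus Y_{i-1}$. So $Y_{i-1}\cup Z_i$ contains an amount $\min\{|Y_{i-1}\cap U|+z_i,\ |U|\}$ of $U$. Applying (3.3) to the choice of $Y_i$ now gives

$$|Y_i\cap U|=\min\{\,|U|,\ y_i,\ |Y_{i-1}\cap U|+z_i\,\}. \tag{3.4}$$

The next lemma says that, on average, the demand priced above any threshold is at most what $x$ produces at unit costs above that threshold.

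**Lemma 3.2.** *For every real $\lambda$,*

$$\sum_{t=1}^n d_t\,\bigl|\{\omega:\pi_t(\omega)>\lambda\}\bigr|\ \le\sum_{i:\ \alpha_i>\lambda}x_i. \tag{3.5}$$

**Proof.** Let $U_t=\{\omega:\pi_t(\omega)>\lambda\}$, so that $\Omega=U_0\supseteq U_1\supseteq\dots\supseteq U_n$. Let $l$ be the last index with $|U_l|>0$. If $l=0$, the left-hand side of (3.5) is zero, so assume $l\ge1$. Put

$$S=\{i\in L:\alpha_i\le\lambda\},\qquad w_i=|Y_i\cap U_{i-1}|\quad(i\in L).$$

By the definition of the prices,

$$U_i=U_{i-1}\setminus Y_i\quad(i\in S),\qquad U_i=U_{i-1}\quad(i\in L\setminus S). \tag{3.6}$$

We show by induction on $i\in L$ that

$$w_i=\min\{\,|U_{i-1}|,\ y_i,\ z_{p(i)+1}+\dots+z_i\,\}. \tag{3.7}$$

If $i=1$ or $i-1\in S$, then $p(i)=i-1$ and $Y_{i-1}\cap U_{i-1}=\emptyset$, so (3.7) is just (3.4). Otherwise $p(i)=p(i-1)$ and $U_{i-1}=U_{i-2}$, so $|Y_{i-1}\cap U_{i-1}|=w_{i-1}$. Substituting the induction hypothesis in (3.4) gives

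$$w_i=\min\{\,|U_{i-1}|,\ y_i,\ |U_{i-1}|+z_i,\ y_{i-1}+z_i,\ z_{p(i)+1}+\dots+z_i\,\}.$$

The third entry is at least the first, and the fourth is at least the second by (2.3). This proves (3.7).

For $i\in S$ we have $w_i=|U_{i-1}|-|U_i|<|U_{i-1}|$, by (3.6) and the choice of $l$. Hence

$$w_i=\min\{y_i,\ z_{p(i)+1}+\dots+z_i\}\qquad(i\in S).$$

Put $T=\{i\in S:w_i=y_i\}$. The first element of $S$, if there is one, lies in $T$ by (2.4) with $k=0$. At the point $(x,y,z)$, the $(l,S,T)$-inequality therefore reads

$$\sum_{i\in L\setminus S}x_i+\sum_{i\in S}d_{il}w_i\ge d_{1l}.$$

Together with (3.6), and $|U_t|=0$ for $t>l$, this yields

$$\sum_{t=1}^n d_t|U_t|=\sum_{t=1}^l d_t\Bigl(1-\sum_{i\in S,\ i\le t}w_i\Bigr)=d_{1l}-\sum_{i\in S}d_{il}w_i\le\sum_{i\in L\setminus S}x_i\le\sum_{i:\ \alpha_i>\lambda}x_i. \qquad\square$$

**Proof of Theorem 3.1.** Take $\lambda=\max_i\alpha_i$ in (3.5). The right-hand side is zero. So whenever $d_t>0$, the set on which $\pi_t=+\infty$ has length zero. Being a finite union of intervals $[a,b)$, it is empty.

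Each machine $\omega$ can therefore produce each positive demand $d_t$ in the first period $j\le t$ with $\omega\in Y_j$ and $\alpha_j=\pi_t(\omega)$. Give it a setup in period $i$ if $\omega\in Y_i$, and a start-up if $\omega\in Z_i$. This plan satisfies (2.1) and (2.2) by construction, and (2.3) because $Y_i\subseteq Y_{i-1}\cup Z_i$. It thus belongs to $F$.

We average the costs of these plans over $\Omega$. Since $|Y_i|=y_i$ and $|Z_i|=z_i$, the average setup and start-up cost is exactly $\beta y+\gamma z$. Since $\alpha\ge0$, Lemma 3.2 bounds the average production cost:

$$\sum_{t:\ d_t>0}d_t\int_\Omega\pi_t(\omega)\,d\omega=\int_0^\infty\sum_{t=1}^n d_t\,\bigl|\{\omega:\pi_t(\omega)>\lambda\}\bigr|\,d\lambda\ \le\int_0^\infty\sum_{i:\ \alpha_i>\lambda}x_i\,d\lambda=\alpha x .$$

Hence some machine has a plan that costs at most $\alpha x+\beta y+\gamma z$, as required. □
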